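# An Approximation Scheme for Multiple Stopping with Random Refracting Periods: Convergence and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multiple stopping with $k$ dates and $L$ rights when each exercise starts a refracting period of arbitrary random length and at most $c$ such periods may run at once. The filtration is arbitrary. Cash-flows lie in $[0,1]$ and can only decrease when more periods are running. We construct a strategy worth at least $(1-\varepsilon)Y^*-\Delta$, where $Y^*$ is the optimal value, from $(Cc\,\varepsilon^{-1}\ln(k/\Delta))^{16c}$ nestings of conditional expectations. The bound does not depend on $L$ or on the refracting periods. If the cash-flow does not depend on the running periods, $c$ can be capped at $C\varepsilon^{-2}\ln(1/\varepsilon)$. For fixed $\varepsilon$ and $c$, and in the latter case for fixed $\varepsilon$ alone, plain Monte-Carlo then has quasi-polynomial cost in $k/\Delta$ in any dimension. Conversely, relative accuracy $\varepsilon$ can require $2^{\Omega(\varepsilon^{-1/2})}$ simulations, even for $c=1$.

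*Keywords:* multiple stopping, random refracting period, nested simulation, reusable resources

*AMS subject classification:* 60G40, 65C05, 90C39, 68W25

## 1 Introduction

Swing options and related contracts impose a waiting time after each exercise. In the basic model this refracting period is a constant (Bender and Schoenmakers, 2006; Carmona and Touzi, 2008). Often it is random: a plant has to be restarted, or a rented unit has to come back. Its length may be correlated with prices and unknown at the time of exercise, and several periods may run at once.

For a high-dimensional or path-dependent underlying, such contracts are valued by simulation. The cost of plain Monte-Carlo is exponential in the number of nested conditional expectations, and backward dynamic programming nests one per date (Broadie and Glasserman, 1997; Kearns et al., 2002). The question is therefore how few nestings guarantee a nearly optimal strategy.

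Earlier work falls into three groups. The first designs iterations that can be stopped early. Bender and Schoenmakers (2006), extending Kolodko and Schoenmakers (2006), improve all exercise rights simultaneously, so that the nestings per step do not depend on the number of rights. They prove monotonicity and termination after $k$ steps, but no error bound for fewer steps. The dual iteration of Chen et al. (2020) has guarantees of the same kind. For random refracting periods there are reductions to nested single stopping problems and dual representations (Christensen et al., 2013; Leung et al., 2015; Bender et al., 2015). These do not bound the nestings needed for a given accuracy.

The second group does bound the nestings. Chen and Goldberg (2018) obtain error $1/(m+1)$ from $m$ nestings for a single right and bounded cash-flows, and Chen (2021) treats a bounded number of rights. Cetin et al. (2025) treat packing problems with general correlations, including many rights. Their error is $\varepsilon k$, and each decision may enter only a few constraints, whereas a refracting period may cover any number of dates.

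The third group studies reusable resources under independence assumptions. It gives constant-factor policies, and nearly optimal ones for large capacities (Rusmevichientong et al., 2020; Feng et al., 2024).

This paper has two aims. The first is to show that, for fixed relative accuracy and a fixed number $c$ of simultaneous refracting periods, polylogarithmically many nestings suffice. This holds for any number of rights, any refracting periods and any dependence structure. For $c$ identical units it holds uniformly in $c$. To our knowledge, no nearly optimal algorithm of cost subexponential in $k$ was known for these problems, even for $c=1$.

The second aim is to control the simulation error. Our bounds allow arbitrary small adapted errors in all conditional expectations and need no assumption excluding ties. They give a quasi-polynomial Monte-Carlo algorithm. We also show that its exponential dependence on a power of $1/\varepsilon$ is unavoidable.

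Several ingredients are adapted from elsewhere. The multiplicative prices come from fractional packing (Luby and Nisan, 1993; Garg and Könemann, 2007), and their use with blocking flows from Awerbuch et al. (2012). Discarding every $m$th piece of a solution is the shifting method of Baker (1994). Counting rights by coin tosses is akin to Morris (1978) and to the randomization of Carr (1998). The lower bound uses the secret sharing of Shamir (1979). The main new point is that a single pass of a greedy *adapted* strategy acts as a blocking flow on the whole scenario tree at once. An induction on the number of pending exercises then covers $c>1$.

Section 2 poses the problem. Section 3 states the main theorems, develops the two building blocks and proves convergence. Section 4 treats Monte-Carlo implementation and the lower bound.

## 2 On Multiple Stopping with Random Refracting Periods

Let $(\mathcal G_i)_{0\le i\le k}$ be a filtration. The exercise dates are $0,\dots,k-1$. An exercise at $j$ starts a refracting period that ends at a stopping time $\rho_j$ with $j<\rho_j\le k$. For a set $S$ of dates write
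$$S[i]=\{j\in S:\ j<i<\rho_j\}.$$
We call $S$ *pending at $i$* if $S=S[i]$ and $|S|\le c$.

An exercise at $i$ with pending set $S$ is allowed if $|S|<c$. It pays a $\mathcal G_i$-measurable amount $Z_i(S)\in[0,1]$, and we assume
$$Z_i(S)\ge Z_i(S')\qquad\text{for } S\subset S'. \tag{1}$$
A *strategy* is a random set $A$ of dates with $\{i\in A\}\in\mathcal G_i$ and $|A[i]|<c$ for all $i\in A$. Its *gain* is $\sum_{i\in A}Z_i(A[i])$. We denote by $Y^*$ the supremum of the expected gain over strategies with $|A|\le L$. We may assume $1\le c\le L\le k$.

The model includes the following cases.

1. For $c=1$ and $\rho_j=(j+\delta)\wedge k$ it is the problem of Bender and Schoenmakers (2006).
2. If $Z_i$ does not depend on $S$, it describes $c$ identical reusable units with arbitrarily correlated rewards and usage times.
3. Any further restriction on the pending set that is closed under taking subsets is imposed by setting $Z_i(S)=0$ where it fails. For instance, splitting each date into $c$ sub-dates gives volume constraints of size at most $c$ together with random refracting periods, as in Bender et al. (2015).

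We allow randomization. Let $U_0,\dots,U_k$ be independent of each other and of $\mathcal G_k$, put $\mathcal F_i=\mathcal G_i\vee\sigma(U_0,\dots,U_i)$, and write $E_i$ for $E[\,\cdot\mid\mathcal F_i]$. Conditioning on the $U_i$ shows that $(\mathcal F_i)$-adapted strategies have the same optimal value $Y^*$. From now on adaptedness refers to $(\mathcal F_i)$.

**Definition 2.1.** A *scheme of order $D$* has $D$ stages. Each stage forms finitely many bounded random variables $X$ as given functions of the path of the data, the randomization and the outputs of earlier stages. Its outputs are approximations $\widehat E_iX$ of their conditional expectations. A guarantee holds *with tolerance $\eta$* if it holds whenever every $\widehat E_iX$ is $\mathcal F_i$-measurable and
$$|\widehat E_iX-E_iX|\le\eta .$$

Thus the order is the number of nestings. Throughout, $C$ denotes absolute constants.

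## 3 An Algorithm for Multiple Stopping

### 3.1 The Algorithm

The algorithm has three parts.

1. The count of rights is replaced by a count of *flagged* exercises, each exercise being flagged by an independent coin. Only $O(\varepsilon^{-2}\ln(k/\Delta))$ flags need to be counted (Section 3.4).
2. Between two flags, the investor proceeds in *episodes*, which start and end with none of his own exercises pending. An episode is a short chain of problems in which one unit fewer is available, and these are solved recursively (Section 3.3).
3. Non-overlapping episodes are chosen by iterating on a price for occupying each date (Section 3.2).

**Theorem 3.1.** *Assume the setting of Section 2. Let $\varepsilon,\Delta\in(0,1/3]$ and*
$$u=\frac c\varepsilon\,\ln\frac k\Delta .$$
*There is a scheme of order at most $(Cu)^{16c}$ that, with tolerance $e^{-Cu}$, produces a strategy with at most $L$ exercises and expected gain at least $(1-\varepsilon)Y^*-\Delta$.*

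**Theorem 3.2.** *If $Z_i(S)$ does not depend on $S$, then Theorem 3.1 holds with $c$ replaced, both in $u$ and in the exponent, by $\min\{c,\,C\varepsilon^{-2}\ln(1/\varepsilon)\}$.*

The proofs are in Section 3.4.

**On the Scope of the Theorems**

Since $\Delta$ enters through its logarithm, the error is essentially relative, and unbounded cash-flows are covered by truncation. Let $\mu=\max_iEZ_i(\emptyset)\le Y^*$ be known, and suppose $EZ_i(\emptyset)^2\le v\mu^2$ for all $i$. Capping the cash-flow at $kv\mu/\varepsilon$ loses at most $\varepsilon\mu$. After rescaling, $\Delta=\varepsilon^2/(kv)$ gives relative error $3\varepsilon$.

The exponents are large, so the theorems are asymptotic statements and not a recipe for practice. We do not know whether the dependence on $k$ can be removed from the order.

### 3.2 The Improvement Step for Non-Overlapping Episodes

Fix integers $\ell\ge5$ and $2\le m\le2^\ell$, and put
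$$\gamma=1/m,\qquad K=8m\ell,\qquad M=mK,\qquad \eta=2k\,2^{-\ell}. \tag{2}$$
The tolerance is $\eta$ from now on. In this subsection we also fix a starting date $t$ and a number $\kappa\in[\eta,1]$.

An *episode at $i\ge t$* is a pair $(\Pi,\sigma)$, where $\Pi\le2k$ is a bounded random variable and $\sigma$ is a stopping time with $i<\sigma\le k$. It *covers* the dates in $[i,\sigma)$. A *plan* uses at most one episode at each date $i$, on an $\mathcal F_i$-measurable event, in such a way that no date is covered twice. Its gain is $J=E_t\sum\Pi$, the sum running over the episodes used.

Given adapted prices $\beta_i\ge0$, the *profit* of an episode at $i$ is
$$E_i\Big[\Pi-\sum_{l=i}^{\sigma-1}\beta_l\Big].$$
A *selector* takes bounded adapted prices and returns, for each $i$, an episode $e_i$ and an $\mathcal F_i$-event on which $e_i$ is *offered*. Offered episodes must have profit at least $-\kappa$. The selector *dominates* a plan if, for all prices, it offers an episode at $i$ whenever the plan uses an episode at $i$ with profit greater than $\kappa$. The dominated plan need not consist of episodes available to the selector.

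**The price iteration.** Each date $i\ge t$ carries a level $h_i\in\{0,\dots,K\}$, initially $0$, and the price $\beta_i=\kappa(1+\gamma)^{h_i}$. There are $M$ phases. A phase first lowers every positive level by one. It then performs $K$ rounds of the following form.

1. Call the selector with the current prices.
2. Go through the dates in increasing order. Use $e_i$ whenever it is offered and $i$ is not covered by an episode used earlier in this round.
3. Raise the level of every covered date by one, unless it equals $K$.

Each round defines a plan, and the prices remain adapted.

Afterwards, colour all episodes used in the $MK$ rounds with $M+K$ colours, in order of starting date and then of round. Each episode receives the first colour not held by an episode covering its starting date. If there is no such colour, it is discarded. This rule is adapted, and each colour class is a plan. Output the class with the largest value of $\widehat E_t\sum\Pi$.

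**Lemma 3.3.** *The gain $J$ of the output satisfies*
$$J\ge(1-2\gamma)J^*-5Kk\kappa$$
*for the gain $J^*$ of every dominated plan.*

*Proof.* Write $\Phi=E_t\sum_{i\ge t}\beta_i$. Let $\Phi_0\le k\kappa$ be its initial value and $\Phi_p$ its value at the end of phase $p$. The highest price is $\bar\beta=\kappa(1+\gamma)^K\ge\kappa2^{8\ell}\ge2k$.

We first claim that
$$\Phi_p\ge\max\{J^*,0\}-k\kappa,\qquad 1\le p\le M. \tag{3}$$
Suppose the dominated plan uses an episode at $i$ whose profit at the final prices of phase $p$ exceeds $\kappa$. Prices only rise during the rounds of a phase, so its profit exceeded $\kappa$ in all $K$ rounds. In each of them an episode was offered at $i$, and therefore $i$ was covered, either by that episode or by an earlier one. Hence $\beta_i=\bar\beta\ge2k$ at the end of the phase, and the profit is at most $0$. This is a contradiction. All episodes of the plan thus have profit at most $\kappa$. They cover no date twice, so summing gives (3).

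Next, a round with gain $J'$ uses episodes of profit at least $-\kappa$. It therefore increases $\Phi$ by at most $\gamma(J'+k\kappa)$. The lowering at the start of phase $p$ leaves $\Phi$ at most $\Phi_{p-1}/(1+\gamma)+k\kappa$. Let $\Sigma$ be the sum of the gains of all rounds. Then
$$\gamma(\Sigma+MKk\kappa)\ge\sum_{p=1}^M\Big(\Phi_p-\frac{\Phi_{p-1}}{1+\gamma}-k\kappa\Big)\ge\frac\gamma{1+\gamma}\sum_{p=1}^M\Phi_p-(M+1)k\kappa .$$
Since $m(M+1)\le MK$, we obtain
$$\frac1{1+\gamma}\sum_{p=1}^M\Phi_p\le\Sigma+2MKk\kappa. \tag{4}$$

It remains to bound the loss from discarded episodes. Call a date *saturated* if its level ever reaches $K$. An unsaturated date is covered in fewer than $M+K$ rounds, because its level is lowered at most $M$ times. So every discarded episode starts at a saturated date.

We have $\Sigma\le2k^2MK$, and so (4) gives $\sum_p\Phi_p\le8MKk^2$. A saturated date has price $\bar\beta$ at the end of some phase. The conditional expected number of saturated dates is therefore at most $8MKk^2/\bar\beta$. At most $MK$ episodes start at any date, each with $\Pi\le2k$. Hence the loss is at most
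$$16M^2K^2k^3/\bar\beta\le MKk\kappa .$$
The inequality holds because $4MK(2k/\kappa)^2\le256\,m^3\ell^2\,2^{2\ell}\le2^{8\ell}$.

The gains of the $M+K=(1+\gamma)M$ colour classes thus sum to at least $\Sigma-MKk\kappa$. By (3) and (4), the best class has gain at least
$$\frac{\max\{J^*,0\}}{(1+\gamma)^2}-4Kk\kappa .$$
Choosing a class by means of $\widehat E_t$ loses at most $2\eta\le Kk\kappa$, and $(1+\gamma)^{-2}\ge1-2\gamma$. □

### 3.3 The Improvement Step with Several Pending Exercises

Let $f_0,\dots,f_{k-1}\in\{0,1\}$ be *flags*, with $f_i$ being $\mathcal F_{i+1}$-measurable. Let $H_i(S)\in[0,k]$ be $\mathcal F_i$-measurable *exit rewards*, defined for sets $S$ pending at $i$ and nonincreasing in $S$. Both are fixed in this subsection.

A *segment problem* $(t,B,\tau,G)$ consists of:

- a date $t$ and a set $B$ pending at $t$;
- a stopping time $\tau$ with $t<\tau\le k$;
- bounded $\mathcal F_\tau$-measurable rewards $G(S)\ge0$, nonincreasing in $S$, for the sets $S\supset B[\tau]$ pending at $\tau$.

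The date and the set are deterministic. The problem is considered on an $\mathcal F_t$-event on which these requirements hold.

The investor chooses an adapted set $A\subset[t,\tau)$ with $|(A\cup B)[i]|<c$ for $i\in A$. If he exercises at a flagged date $j$, he must *exit* at $\theta=j+1$ and exercises no more. His payoff is $R+T$, where
$$R=\sum_{i\in A}Z_i((A\cup B)[i])+\mathbf 1_{\{\text{exit}\}}H_\theta((A\cup B)[\theta]),\qquad T=\mathbf 1_{\{\text{no exit}\}}\,G((A\cup B)[\tau]).$$
Note that $0\le R\le2k$. The problem has *rank at most $r$* if $|B[i]|\ge c-r$ for $t\le i<\tau$.

The monotonicity of $Z$, $H$ and $G$ has a consequence that we use repeatedly.

**(E)** A strategy designed for a pending set $S'$ can be followed from any pending set $S\subset S'$, and each of its rewards is then at least as large.

In other words, the investor may pretend that additional exercises are pending.

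**Proposition 3.4.** *Put $\eta_r=2\eta(10mKk)^r$, and suppose $\eta_c\le1$ and $3c\gamma\le1$. For $0\le r\le c$ there is a scheme of order $D_r\le(3mMK)^r$ for segment problems of rank at most $r$ whose strategy satisfies*
$$E_t[R+T]\ge E_t\big[(1-3r\gamma)R^*+T^*\big]-\eta_r \tag{5}$$
*for the payoff $R^*+T^*$ of every strategy.*

The relative loss in (5) falls on $R^*$ only. This matters because, in the recursion, $T^*$ contains the value of the whole remaining future.

*Proof.* For $r=0$ no exercise is possible, so (5) is trivial. We set $D_0=1$. A problem of any rank with $\tau=t+1$ is solved up to $2\eta=\eta_0$ by comparing two conditional expectations.

Let $r\ge1$ and assume the claim for $r-1$. Put
$$\alpha=1-3(r-1)\gamma,\qquad \kappa=2m\eta_{r-1},\qquad G^\circ=G(B[\tau]).$$
We construct a selector and apply Lemma 3.3.

*Step 1: links.* Let $t\le s<\tau$, and let $S\supset B[s]$ be pending at $s$. Define
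$$s'=s'(s,S)=\begin{cases}s+1,& S\subset B,\\[2pt] \tau\wedge\max_{j\in S\setminus B}\rho_j,&\text{otherwise.}\end{cases}$$
We call $[s,s')$ the *link* from $(s,S)$. In the second case, at each date $i$ of the link, $S[i]$ contains $B[i]$ and at least one element of $S\setminus B$. So a segment problem $(s,S,s',\cdot)$ either has a single date or has rank at most $r-1$. In both cases we can solve it with order $D_{r-1}$, factor $\alpha$ and error $\eta_{r-1}$.

*Step 2: runs.* Fix prices $\beta$. For $n=0,\dots,m-1$ and all $(s,S)$ as above, we define an *$n$-run* from $(s,S)$, its payoff $P$, and
$$w_n(s,S)=E_sP,\qquad \widehat w_n(s,S)=(\widehat E_sP)^+ .$$
A run ends in one of three ways: it exits, it *expires* at $\tau$, or it *returns* at a date $\sigma<\tau$. Its payoff consists of its cash-flows and one of the following:

- the exit reward, if it exits;
- $G$ of the set pending at $\tau$, if it expires;
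- $G^\circ+\sum_{l=\sigma}^{k-1}\beta_l$, if it returns.

All of these are computed with $S$ as the set pending at $s$. Since $P\ge0$, we have $|\widehat w_n-w_n|\le\eta$.

The $0$-run waits until $s'$ without exercising. It expires if $s'=\tau$ and returns at $s'$ otherwise.

For $n\ge1$, put $G_n(S')=G(S')$ on $\{s'=\tau\}$ and
$$G_n(S')=\max\{\widehat w_{n-1}(s',S''):\ S''\supset S'\text{ pending at }s'\}\quad\text{on }\{s'<\tau\}.$$
This is nonnegative and nonincreasing in $S'$. The $n$-run follows the solution of $(s,S,s',G_n)$ from Step 1. If it has not exited and $s'=\tau$, it expires. If it has not exited and $s'<\tau$, it continues with the $(n-1)$-run from $(s',S'')$, where $S''$ attains the maximum. For each $n$, all pairs $(s,S)$ are treated in the same stages.

By (E), the continuation has conditional expected payoff at least $G_n(S')-\eta$. Also $G_n(S')\ge w_{n-1}(s',S')-\eta$ on $\{s'<\tau\}$. Now take any strategy on the link, with reward $R'$ and pending set $S'$ at $s'$. The induction hypothesis gives
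$$w_n(s,S)\ge E_s\Big[\alpha R'+\mathbf 1_{\{\text{no exit}\}}\big(\mathbf 1_{\{s'=\tau\}}G(S')+\mathbf 1_{\{s'<\tau\}}w_{n-1}(s',S')\big)\Big]-\eta_{r-1}-2\eta. \tag{6}$$

*Step 3: the selector.* At a date $i<\tau$, choose $(n,S)$ to maximize $\widehat w_n(i,S)$. By (E), the chosen run can be followed from the pending set $B[i]$. Let $R$ be its reward when followed from there, and $S_\tau$ its pending set at $\tau$. Define an episode by
$$\Pi=R+\mathbf 1_{\{\text{expires}\}}G(S_\tau)+\mathbf 1_{\{\text{returns}\}}G^\circ-G^\circ ,$$
where $\sigma$ is the return date, or $k$ if the run does not return. As $0\le G\le G^\circ$, we have $\Pi\le R\le2k$. Offer the episode if
$$q_i=\widehat E_i\Big[\Pi-\sum_{l=i}^{\sigma-1}\beta_l\Big]>0 .$$
Nothing is offered at dates $i\ge\tau$. Offered episodes have profit at least $-\eta\ge-\kappa$.

Put $y_i=E_i[G^\circ+\sum_{l\ge i}\beta_l]$. By (E), the profit of the episode is at least the value $w_n(i,S)$ of the chosen run minus $y_i$. Therefore
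$$q_i\ge\max_{n,S}w_n(i,S)-y_i-3\eta. \tag{7}$$

When a run returns, its final wait has outlasted all its exercises, so only elements of $B$ are pending. When it does not return, it covers all later dates. Hence every plan made of these episodes is a strategy for $(t,B,\tau,G)$, with
$$R+T=G^\circ+\sum\Pi. \tag{8}$$
Our scheme outputs the plan of Lemma 3.3.

*Step 4: dominated plans.* Let $A^*$ be any strategy, with payoff $R^*+T^*$. Cut its course into consecutive links by
$$s_0=t,\qquad S_j=(A^*\cup B)[s_j],\qquad s_{j+1}=s'(s_j,S_j),$$
until it exits or reaches $\tau$. Let $R_j^*$ be its reward in link $j$, so that $R^*=\sum_jR_j^*$.

Fix $a\in\{0,\dots,m-1\}$ and *mark* the links with $j\equiv a\pmod m$. Group the links into blocks, each closed by a marked link. The first block is scheduled to have $a$ unmarked links, and the others $m-1$. The last block may be cut short.

To each block attach an episode at its starting date, with
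$$\Pi^*=\alpha\sum_{j\text{ unmarked in the block}}R_j^*+T'-G^\circ .$$
Here $T'$ is defined as follows.

- If the block ends before its marked link, $T'=T^*$.
- If its marked link $j$ occurs and $s_{j+1}=\tau$, then $T'=G(S_j[\tau])$.
- If its marked link $j$ occurs and $s_{j+1}<\tau$, then $T'=G^\circ$.

Put $\sigma^*=s_{j+1}$ in the last case and $\sigma^*=k$ otherwise. These episodes form a plan, whose gain we call $J_a^*$.

Suppose a block starts at date $i$ with pending set $S$ and $n$ scheduled unmarked links. This is an $\mathcal F_i$-event. Apply (6) along those links, and then use the definition of the $0$-run. This shows that the profit of the block's episode is at most
$$w_n(i,S)-y_i+n(\eta_{r-1}+2\eta).$$
Since $(m-1)(\eta_{r-1}+2\eta)+3\eta\le\kappa$, inequality (7) shows that a profit above $\kappa$ forces $q_i>0$. So the plan is dominated.

Every block but the last has $T'=G^\circ$. The last has $T^*\le T'\le G^\circ$. Indeed, if $A^*$ exits then $T^*=0$. If it reaches $\tau$ without exit in a marked link $j$, then $S_j[\tau]\subset(A^*\cup B)[\tau]$. Consequently
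$$E_t\Big[\alpha\sum_{j\text{ unmarked}}R_j^*+T^*-G^\circ\Big]\le J_a^*\le E_tR^*.$$
By (8) and Lemma 3.3,
$$E_t[R+T]\ge E_t\Big[\alpha\sum_{j\text{ unmarked}}R_j^*-2\gamma R^*+T^*\Big]-5Kk\kappa .$$
Now average over $a$. Each link is marked for exactly one value of $a$. Since $\alpha(1-\gamma)-2\gamma\ge1-3r\gamma$ and $5Kk\kappa=\eta_r$, we obtain (5).

Finally, one call of the selector has order at most $m(D_{r-1}+1)$. So $D_r\le MKm(D_{r-1}+1)+1\le3mMK\,D_{r-1}$. □

### 3.4 Proofs of Theorems 3.1 and 3.2

We use the Chernoff bound in the following form. If $X$ is binomial with mean $\mu\le Q$ and $0\le x\le Q$, then
$$P(X\ge\mu+x)\le e^{-x^2/(3Q)},\qquad P(X\le\mu-x)\le e^{-x^2/(3Q)}. \tag{9}$$

*Proof of Theorem 3.1.* Put $\nu=\lceil2/\varepsilon\rceil$ and $Q=48\nu^2\lceil\ln(4k/\Delta)\rceil$. Define
$$(p,N)=\begin{cases}(1,\ L),&L\le Q,\\[2pt] \big(Q/L,\ Q-Q/(4\nu)\big),&L>Q.\end{cases}$$
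Take the flag $f_i$ from $U_{i+1}$, equal to $1$ with probability $p$.

In (2) choose $m=3cN\nu$ and $\ell=\lceil C_0u\rceil$. Then $N\le Cu^2$ and $m\le Cu^3$. Since $c\le k$, we also have $c\ln(ku)\le Cu$. Hence $\ln\big(4Nk(10mKk)^c/\Delta\big)\le Cu+c\ln C_0$. For a large absolute constant $C_0$ it follows that $\ell\ge5$, $m\le2^\ell$ and
$$N\eta_c\le\Delta/4 .$$
So Proposition 3.4 applies.

*The strategy.* For $0\le n\le N$, each date $t$ and each set $S$ pending at $t$, we define a strategy $\pi_n(t,S)$ that stops at its $n$th flagged exercise. Let $V_n(t,S)$ be its $\mathcal F_t$-conditional expected gain. Let $\widehat V_n(t,S)$ be the estimate of it by $\widehat E_t$, clipped to $[0,k]$.

For $n=0$ or $t=k$ the strategy does nothing. For $n\ge1$, use the exit rewards
$$H_i(S)=\max\{\widehat V_{n-1}(i,S'):\ S'\supset S\text{ pending at }i\}.$$
Follow the solution of the segment problem $(t,S,k,0)$, which has rank at most $c$. On exit at $\theta$, continue with $\pi_{n-1}(\theta,S')$ for a maximizing $S'$.

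By (E), the continuation is worth at least $H_\theta-\eta$. Moreover $H_\theta(S)\ge V_{n-1}(\theta,S)-\eta$. Thus (5) and induction on $n$ give
$$V_n(t,S)\ge(1-3c\gamma)^nE_t[\text{gain of }A^*]-n(\eta_c+2\eta) \tag{10}$$
for every strategy $A^*$ from $(t,S)$ that stops at its $n$th flagged exercise. For $n=N$ the factor is at least $1-1/\nu$, and the error is at most $\Delta/2$.

The scheme outputs $\pi_N(0,\emptyset)$, stopped after $L$ exercises. If $L\le Q$, every exercise is flagged and (10) proves the bound on the gain.

*The case $L>Q$.* Take a $(\mathcal G_i)$-adapted strategy with at most $L$ exercises. Omit every $\nu$th exercise, with the offset that loses least in expectation. By (1), this retains at least the fraction $1-1/\nu$ of the expected gain. At most $L-\lfloor L/\nu\rfloor\le(1-\frac1{2\nu})L$ exercises remain.

Given $\mathcal G_k$, their number of flags is binomial with mean at most $Q-Q/(2\nu)$. By (9) it reaches $N$ with probability at most
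$$e^{-Q/(48\nu^2)}\le\Delta/(4k).$$
Stopping at the $N$th flag therefore loses at most $\Delta/4$. By (10),
$$EV_N(0,\emptyset)\ge(1-2/\nu)Y^*-3\Delta/4 .$$

Since $f_i$ is independent of $\mathcal F_i$, the flags of the successive exercises of $\pi_N(0,\emptyset)$ are independent $p$-coins. (Extend the sequence by further coins after the last exercise.) The strategy makes more than $L$ exercises only if the first $L$ coins show fewer than $N$ flags. By (9) this has probability at most $\Delta/(4k)$. So stopping after $L$ exercises loses at most a further $\Delta/4$.

*The order.* It is at most
$$N(D_c+1)\le2N(192\,m^4\ell^2)^c\le(Cu)^{16c},$$
and the tolerance is $\eta\ge e^{-Cu}$. □

*Proof of Theorem 3.2.* Put $\nu=\lceil6/\varepsilon\rceil$ and $b=\lceil12\nu^2\ln\nu\rceil$. If $c<2b$, apply Theorem 3.1. Otherwise let
$$q=\lfloor c/b\rfloor,\qquad c'=\lfloor c/q\rfloor,\qquad L'=\lfloor L/q\rfloor ,$$
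so that $b\le c'<2b$ and $L'\ge c'$.

Give each date an independent uniform label in $\{1,\dots,q\}$, revealed at that date. The $g$th *group problem* has $c'$ units and $L'$ rights. It pays $Z_i$ at dates with label $g$ and nothing at other dates. Denote its value by $Y_g^*$.

Take a $(\mathcal G_i)$-adapted strategy for the original problem. Keep each of its exercises independently with probability $1-1/\nu$. Retain a kept exercise if, among the earlier kept exercises with the same label, fewer than $c'$ are pending and fewer than $L'$ have been made. The retained exercises give feasible randomized strategies for the group problems.

Condition on $\mathcal G_k$ and on the label and coin of the exercise in question. The two counts are then binomial. The first has mean at most
$$(1-1/\nu)(c'+1)\le\big(1-\tfrac1{2\nu}\big)c',$$
and likewise for the second with $L'$. By (9), each reaches its limit with probability at most $e^{-b/(12\nu^2)}\le1/\nu$. Therefore
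$$\sum_gY_g^*\ge(1-3/\nu)Y^*\ge(1-\varepsilon/2)Y^*.$$

Solve all group problems in the same stages by Theorem 3.1, with accuracies $\varepsilon/2$ and $\Delta/k$. Exercise at $i$ when the strategy of the group to which $i$ belongs does so. This respects both constraints, since $qc'\le c$ and $qL'\le L$. The expected gain is at least $(1-\varepsilon/2)^2Y^*-\Delta$. □

## 4 Stability

Theorems 3.1 and 3.2 already allow adapted perturbations of the kind considered by Bender and Schoenmakers (2006). They bound the resulting shortfall without any condition on ties. We now turn this into a cost bound, and then show a limit on what any method can achieve.

### 4.1 Stability under Monte-Carlo Simulation

Suppose $\mathcal G_i$ is generated by observations $X_0,\dots,X_i$ in an arbitrary space. A *call* does one of three things: it draws $X_0$, it draws $X_{i+1}$ given a history $X_0,\dots,X_i$, or it evaluates some $Z_i(S)$ or $\mathbf 1_{\{\rho_j>i\}}$ on such a history. Nothing else about the model is used.

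**Theorem 4.1.** *In the setting of Theorem 3.1 there is a randomized strategy with at most $L$ exercises and expected gain at least $(1-\varepsilon)Y^*-2\Delta$ that can be executed with*
$$\exp\big((Cu)^{17c}\big)$$
*calls and arithmetic operations. With the same bound on the cost, one obtains a number that lies in $[(1-\varepsilon)Y^*-3\Delta,\ Y^*+\Delta]$ with probability at least $2/3$. In the setting of Theorem 3.2, $c$ may be replaced as stated there.*

*Proof.* We first bound the size of the scheme. Prices are at most $e^{8\ell}$, and each step of the recursion in Proposition 3.4 increases the terminal rewards by at most $2k+ke^{8\ell}+1$. So all integrands are bounded by some $\Gamma\le e^{Cu}$. A segment problem generates at most $MKmk(k+1)^c\le e^{Cu}$ problems of the next rank. So the scheme has $W\le e^{Ccu}$ conditional expectations, and its pathwise operations take $e^{Ccu}$ steps. Its order $D$ is also at most $e^{Cu}$.

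The *$d$-record* at date $i$ consists of the observations, the randomization and the outputs of stages $1,\dots,d$, all up to date $i$. To advance a $d$-record to date $i$, first advance the $(d-1)$-record. Then simulate $n$ independent continuations of the $(d-1)$-record up to $k$, and use their sample means as the outputs of stage $d$ at date $i$. Following one path with its $D$-record takes at most $(k+1)(1+nk)^D$ steps of a $0$-record.

Consider an idealized version in which, at every depth, a sample mean that misses its conditional mean by more than $\eta$ is replaced by that conditional mean. Include in $U_i$ the random seeds of all simulations launched at date $i$ of the main path. The seeds of stages $d,d+1,\dots$ are independent of the whole $(d-1)$-record. So the conditional mean of an integrand of stage $d$, given the $(d-1)$-record at $i$, equals its $\mathcal F_i$-conditional expectation. The idealized version therefore meets the tolerance $\eta$, and Theorem 3.1 applies to it.

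The two versions coincide unless the idealized one makes a replacement. By Hoeffding's inequality this has probability at most
$$2W(k+1)(D+1)(1+nk)^D\exp\big(-n\eta^2/(2\Gamma^2)\big).$$
For $n=\lceil e^{C_1u}\rceil$ with a large absolute constant $C_1$, this is below $\Delta/k$. Feasibility of the strategy does not depend on the accuracy of the estimates, so the actual version loses at most a further $\Delta$. Its cost is $\exp(CuD)$, with $D\le(Cu)^{16c}$.

Averaging the gains of $\lceil3k^2/\Delta^2\rceil$ independent executions gives the estimate, by Chebyshev's inequality. The group problems of Theorem 3.2 only multiply the size of the scheme by at most $k$. □

### 4.2 A Limit on the Attainable Accuracy

The power of $1/\varepsilon$ in the exponent of Theorem 4.1 cannot be replaced by a power of $\ln(1/\varepsilon)$.

**Theorem 4.2.** *Let $n$ be prime. There is a family of problems with $c=1$, $L=n$ and $k\le n^3$ with the following property. Any randomized algorithm that estimates $Y^*$ within relative error $1/(7n^2)$, with probability at least $2/3$ on every member, needs at least $2^{n-1}$ calls in the worst case.*

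By Bertrand's postulate, relative accuracy $\varepsilon$ thus requires $2^{\Omega(\varepsilon^{-1/2})}$ calls for horizons $k\le\varepsilon^{-3/2}$.

*Proof.* Put $h=n-1$, and identify $\{0,\dots,n-1\}$ with the field of $n$ elements. The dates are $(j,x,a)$ for $0\le j<h$ and field elements $x,a$, in lexicographic order, followed by the dates $(h,x)$. We call $j$ the round and $(j,x)$ the slot. Independent uniform field elements $\xi_1,\dots,\xi_h$ generate the filtration, with $\xi_j$ revealed at the start of round $j$.

An exercise at $(j,x,a)$ blocks the investor until the first date of slot $(j+1,x')$, where
$$x'=a+x\,\xi_{j+1}\pmod n .$$
It pays $n-x+E[x']$. An exercise at $(h,x)$ blocks him until the end and pays $n-x+\mathbf 1_{\{x=I(\xi_1,\dots,\xi_h)\}}$. The field-valued function $I$ is the only unknown part of the problem. Dividing by $2n$ puts all cash-flows in $[0,1]$ and does not affect relative errors.

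*The value.* An investor who is free at the start of slot $(j,x)$ has value $(h-j+1)n-x+v_j(x)$, where $v_j(x)\in[0,1]$ is given by
$$v_h(x)=\mathbf 1_{\{x=I\}},\qquad v_j(x)=\max_aE\big[v_{j+1}(a+x\xi_{j+1})\,\big|\,\xi_1,\dots,\xi_j\big].$$
This follows by backward induction. Exercising in the current slot gives the stated value. Waiting for a later slot or round lowers the deterministic part by at least $1$ and raises the other part by at most $1$. In particular, the unscaled value is $n^2+v_0(0)$.

*The family.* Label the tree of sequences $w=(\xi_1,\dots,\xi_j)$ at random. The root has label $b\in\{0,1\}$. Each inner node $w$ draws an independent uniform $a_w$, and its children receive the labels
$$I_{w\xi}=a_w+I_w\,\xi .$$
The leaf labels define $I$.

At node $w$, choosing $a=a_w$ shows that $v_j(I_w)=1$. If $x\ne I_w$, then for any $a$ the equation $a+x\xi=I_{w\xi}$ holds for exactly one $\xi$. By induction, $v_j(x)\le1-(1-1/n)^{h-j}$. So $v_0(0)=1$ if $b=0$, while $v_0(0)\le1-1/e$ if $b=1$. Since $2(n^2+1)/(7n^2)<1/e$, an estimate of the required accuracy determines $b$.

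*Few calls reveal nothing.* We claim that the joint law of the labels of any fewer than $2^d$ leaves below a node of height $d$ does not depend on the label of that node. This is trivial for $d=0$.

For $d\ge1$, at most one child has $2^{d-1}$ or more of these leaves below it. The label of that child is uniform, whatever the label of the parent. For the other children, the laws do not depend on their own labels, by induction. The subtrees are conditionally independent given the labels of the children, which proves the claim.

A call reveals the label of at most one leaf. Fix the algorithm's random choices and the simulated noise. Any transcript with fewer than $2^h$ calls then has the same probability under $b=0$ and $b=1$. So such an algorithm cannot determine $b$ with probability $2/3$ in both cases. □
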